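# The Two-Step Proximal Point Algorithm for Strongly Quasiconvex Equilibrium Problems with a Minty Solution Has Sharp Step-Size Exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-step proximal point algorithm of Iusem, Lara, Marcavillaca and Yen for equilibrium problems in a Hilbert space. The bifunction is continuous, vanishes on the diagonal, is strongly quasiconvex with modulus $\gamma$ in its second argument, satisfies a Lipschitz-type condition with constant $\eta$, and has a Minty solution. Convergence was known for $\gamma>12\eta$ and step sizes in a prescribed window. We give admissible step sizes for all $\gamma,\eta>0$ and determine their largest order as $\gamma/\eta\to0$. For $\gamma\le\eta$, every constant step below a fixed multiple of $\eta^{-1}(\gamma/\eta)^{4/3}$ yields strong, R-linear convergence. With a larger multiple, the algorithm can have a periodic run in the plane. Monotone decrease of the distance to the solution has a different sharp exponent, namely $2$. If pseudomonotonicity is also assumed, the exponent $2$ remains sharp, and we locate the exponent for convergence between $1$ and $4/3$.

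**Keywords:** Proximal point methods; Extragradient method; Equilibrium problems; Strong quasiconvexity; Step-size thresholds.

## 1 Introduction

The equilibrium problem, which goes back to Ky Fan [5], gives a common format to minimization problems, variational inequalities and noncooperative games (see [1, 2]). Many methods for solving it descend from the proximal point algorithm [12, 17], and most of them require the bifunction to be convex in its second argument.

Iusem and Lara [8] replaced convexity by strong quasiconvexity. Their one-step method was later equipped with inertia and relaxation [7] and extended to nonlinear spaces [3, 4]. The convergence theorems for this method require $12\eta<\gamma$, where $\gamma$ is the modulus of strong quasiconvexity and $\eta$ is the Lipschitz-type constant. The linesearch method of Yen and Muu [18] needs no such relation, but it is a different, finite-dimensional scheme, and its convergence theorem gives no rate.

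Two-step methods are modeled on the extragradient method [10]. For convex pseudomonotone problems, the second step allows step sizes of order $1/\eta$ with no strong convexity (see [16]). Iusem, Lara, Marcavillaca and Yen [9] applied the same iteration to strongly quasiconvex problems. Their main result [9, Theorem 3.1 and Corollary 3.1] gives strong and linear convergence for pseudomonotone bifunctions, under a compactness-type hypothesis, provided that
$$12\eta<\gamma,\qquad \frac1{\gamma-8\eta}+\varepsilon\le\beta_k\le\frac1{4\eta}-\varepsilon .$$

We ask which step sizes make this same iteration converge. We keep continuity, strong quasiconvexity and the Lipschitz-type condition. In place of pseudomonotonicity, we only assume that a Minty solution exists. There turn out to be two thresholds.

- If $\beta_k<\frac1{4\eta}\min\{1,(\gamma/12\eta)^2\}$, every iteration contracts the distance to the solution (Theorem 3.1). This range contains that of [9], and the contraction factor is better. The exponent $2$ cannot be lowered.
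- If $\gamma\le\eta$, $\beta_k<10^{-6}\eta^{-1}(\gamma/\eta)^{4/3}$ and $\sum_k\beta_k=+\infty$, the iterates still converge strongly, and R-linearly for constant steps (Theorem 3.2). The exponent $4/3$ cannot be lowered either (Theorem 4.1).

The second statement is our main result. Between the two thresholds an iteration may move away from the solution, so the Fejér-type argument of [9] cannot apply. We bound the total effect of such iterations by applying the Lipschitz-type inequality along long pieces of the trajectory.

Sharpness always means sharpness up to absolute constants, which we have not optimized. The example for the exponent $4/3$ has a Minty solution but is not claimed to be pseudomonotone. Within the pseudomonotone class, we show that convergence can fail for steps of order $\gamma/\eta^2$. Thus, unlike in the convex case, no step size depending only on $\eta$ is always safe.

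Section 2 collects preliminary facts. Section 3 contains the convergence analysis, and Section 4 contains the sharpness examples and an application to fractional programming.

## 2 Preliminaries and Basic Definitions

Throughout, $K$ is a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$, and $r_+:=\max\{r,0\}$. A function $h:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ (see [15]) if
$$h((1-t)v+tw)\le\max\{h(v),h(w)\}-t(1-t)\frac\gamma2\|v-w\|^2,\quad\forall\,v,w\in K,\ t\in[0,1].$$
Strongly convex functions have this property, and finite maxima preserve it. If $\sigma:\mathbb R\to\mathbb R$ has all difference quotients at least $\alpha>0$, then $\sigma\circ h$ has modulus $\alpha\gamma$.

For $\beta>0$ we write
$$\operatorname{Prox}_{\beta,h}(K,x):=\operatorname*{argmin}_{w\in K}\Big\{h(w)+\frac1{2\beta}\|w-x\|^2\Big\}.$$
The following fact is a limiting case of [11, Proposition 7].

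**Lemma 2.1.** *Let $h$ be strongly quasiconvex with modulus $\gamma$, and let $z\in\operatorname{Prox}_{\beta,h}(K,x)$. If $w\in K$ and $h(w)\le h(z)$, then*
$$2\langle x-z,z-w\rangle\ge\beta\gamma\|z-w\|^2 .$$

*Proof.* Comparing $z$ with $z+t(w-z)$ gives
$$0\le2t\langle x-z,z-w\rangle+\big(t^2-\beta\gamma t(1-t)\big)\|z-w\|^2.$$
Divide by $t$ and let $t\downarrow0$. □

A bifunction $f:K\times K\to\mathbb R$ is *pseudomonotone* if $f(v,w)\ge0$ implies $f(w,v)\le0$. It is of *Lipschitz type* with constant $\eta$ (see [13]) if
$$f(u,w)\le f(u,v)+f(v,w)+\eta\big(\|u-v\|^2+\|v-w\|^2\big),\quad\forall\,u,v,w\in K.\tag{2.1}$$
Changing each value $f(v,w)$ by at most $L\|v-w\|^2$ preserves (2.1), with $\eta+3L$ in place of $\eta$.

Inequality (2.1) extends to polygonal paths, with a constant independent of the number of vertices. The bisection in the proof is a classical device, used for instance in Frink's chain lemma [6].

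**Lemma 2.2.** *Let $f$ satisfy (2.1) and vanish on the diagonal. If $v_0,\dots,v_n\in K$ and $l:=\sum_{i<n}\|v_{i+1}-v_i\|$, then*
$$f(v_0,v_n)\le\sum_{i<n}f(v_i,v_{i+1})+4\eta l^2 .$$

*Proof.* We use induction, the case $n=0$ being trivial. Choose $j<n$ so that the paths $v_0,\dots,v_j$ and $v_{j+1},\dots,v_n$ both have length at most $l/2$. Two applications of (2.1) give
$$f(v_0,v_n)\le f(v_0,v_j)+f(v_j,v_{j+1})+f(v_{j+1},v_n)+2\eta l^2 .$$
By the induction hypothesis, each of the two shorter paths adds an error of at most $\eta l^2$. □

## 3 The Algorithm

We consider the problem
$$\text{find }\overline x\in K:\quad f(\overline x,y)\ge0,\ \forall\,y\in K,\tag{EP}$$
with solution set $S(K,f)$. The set of Minty solutions is
$$S_d(K,f):=\{\overline x\in K: f(y,\overline x)\le0,\ \forall\,y\in K\}.$$
Our *standing assumptions*, numbered to match [9], are the following.

- $(A0)$ $f(x,x)=0$ for all $x\in K$.
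- $(A1)$ $f$ is continuous on $K\times K$.
- $(A2')$ There exists $\overline x\in S_d(K,f)$.
- $(A3)$ Each $f(x,\cdot)$ is strongly quasiconvex on $K$ with modulus $\gamma>0$.
- $(A4)$ $f$ satisfies (2.1) with $\eta>0$.

**Remark 3.1.** All of these are among the hypotheses of [9, Theorem 3.1]. That theorem also assumes pseudomonotonicity $(A2)$, a compactness-type condition $(A3^*)$, and the inequality $12\eta<\gamma$, called $(A5)$.

**Algorithm 1** (2PPA, see [9]).

**Step 0.** Take $x^0\in K$ and $\{\beta_k\}_k\subseteq\,]0,\frac1{4\eta}[$. Set $k:=0$.

**Step 1.** Choose $y^k\in\operatorname{Prox}_{\beta_k,f(x^k,\cdot)}(K,x^k)$.

**Step 2.** Choose $x^{k+1}\in\operatorname{Prox}_{\beta_k,f(y^k,\cdot)}(K,x^k)$.

**Step 3.** Increase $k$ by one and return to Step 1.

The subproblems may have several solutions. A *run* is any sequence of valid choices, and the results of this section hold for every run.

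**Proposition 3.1.** *Under the standing assumptions, Algorithm 1 is well defined and $S(K,f)=S_d(K,f)=\{\overline x\}$.*

*Proof.* By $(A4)$ and $(A2')$,
$$f(u,w)\ge f(u,\overline x)-\eta\big(\|u-w\|^2+\|w-\overline x\|^2\big).$$
Since $\beta_k<1/(4\eta)$, both proximal objectives are coercive. They are weakly lower semicontinuous by $(A1)$ and $(A3)$, so they attain their minima (compare [3, Proposition 4.4]).

Suppose that $f(\overline x,w)<0$. As in [18, Lemma 1], take $v\in\,]\overline x,w[$ close enough to $\overline x$ that $f(v,w)<0$. Since $f(v,\overline x)\le0$, $(A3)$ gives $f(v,v)<0$, a contradiction. Hence $S_d(K,f)\subseteq S(K,f)$.

Finally, any $x\in S(K,f)$ satisfies $0\le f(x,\frac{x+\overline x}2)\le-\frac\gamma8\|x-\overline x\|^2$, so $x=\overline x$. □

For a step size $\beta$, we use the notation
$$a:=\beta\gamma,\qquad\theta:=\beta\eta,\qquad B:=1+a+2\theta,\qquad\kappa:=\eta/\gamma .$$
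The next estimate combines $(A3)$ and $(A4)$ as in [8, 9]. The interpolation parameter, fixed at $1/2$ in [9], is left free.

**Lemma 3.1.** *Let the standing assumptions hold, let $u,x,w\in K$, and let $v\in\operatorname{Prox}_{\beta,f(u,\cdot)}(K,x)$. Then*
$$\|v-x\|^2-\|w-x\|^2\le2\beta f(v,w)+2\theta\big(\|u-v\|^2+\|v-w\|^2\big).\tag{3.1}$$
*If moreover $f(v,w)\le0$, then for every $t\in\,]0,1]$,*
$$\|x-w\|^2\ge(1+a-tB)\|v-w\|^2+\|v-x\|^2-\frac{2\theta}t\|u-v\|^2.\tag{3.2}$$

*Proof.* By minimality, the left side of (3.1) is at most $2\beta(f(u,w)-f(u,v))$, so $(A4)$ gives (3.1).

For (3.2), apply (3.1) to $w_t:=(1-t)v+tw$. We have $2\beta f(v,w_t)\le-at(1-t)\|v-w\|^2$ and
$$\|w_t-x\|^2=(1-t)\|v-x\|^2+t\|w-x\|^2-t(1-t)\|v-w\|^2.$$
Substitute these relations and divide by $t$. □

Set $m:=1+a-2\theta B=B(1-2\theta)-2\theta$. Then $m\ge1-2\theta-4\theta^2\ge\frac14$ when $\theta\le\frac14$. Applying (3.2) to Step 1 with $t=2\theta$ gives
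$$m\|y^k-w\|^2\le\|x^k-w\|^2\quad\text{whenever } f(y^k,w)\le0.\tag{3.3}$$
In particular,
$$\|y^k-\overline x\|\le2\|x^k-\overline x\|.\tag{3.4}$$
If $y^k=x^k$, then (3.2) with $w=\overline x$ and small $t$ gives $x^k=\overline x$, and the run stays there. We can therefore omit the stopping test of [9].

We call iteration $k$ *regular* if
$$\Big(1+\frac{\gamma\beta_k}6\Big)\|x^{k+1}-\overline x\|^2\le\|x^k-\overline x\|^2,$$
and *exceptional* otherwise.

**Proposition 3.2.** *Let the standing assumptions hold. Write $(x,y,z,\beta)=(x^k,y^k,x^{k+1},\beta_k)$, $R:=\|z-\overline x\|$ and $e:=\|z-x\|$.*

*(a) If $a\ge6\theta$, then $(1+a-6\theta)R^2\le\|x-\overline x\|^2$.*

*(b) If $a<8\theta$, $\theta\le\frac19$ and the iteration is exceptional, then*
$$a^2<576\,\theta^3,\qquad e^2\le15\,\theta R^2,\qquad f(z,\overline x)\ge-4\eta R^2,\tag{3.5}$$
$$(1+a)R^2\le\|x-\overline x\|^2+60\,\kappa\sqrt\theta\,e^2.\tag{3.6}$$

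*Proof.* Translate so that $\overline x=0$, and put $d:=\|y-x\|$ and $D:=\|y-z\|$. Note that
$$\|x\|^2=R^2+e^2+2\langle x-z,z\rangle.$$
If $f(y,z)\ge f(y,0)$, Lemma 2.1 gives $\|x\|^2\ge(1+a)R^2$. Then (a) holds and the iteration is regular.

We may thus assume that $f(y,z)<f(y,0)\le0$. By (3.3) and (3.2),
$$mD^2\le e^2,\qquad\|x\|^2\ge(1+a-tB)R^2+e^2-\frac{2\theta}tD^2\quad(0<t\le1).\tag{3.7}$$

(a): Here $B\ge1+8\theta$, so
$$\frac mB\ge1-2\theta-\frac{2\theta}{1+8\theta}\ge\frac13.$$
Take $t=2\theta/m\le6\theta/B<1$ in (3.7).

(b): Here $R>0$, $m\ge\frac23$ and $m/B\ge1-4\theta\ge\frac59$. Put $b:=a+2\theta<10\theta$. We first show that
$$8\theta bD^2>a^2R^2.\tag{3.8}$$
Suppose not. For $t=a/(2b)$, assumptions $(A3)$ and $(A4)$ give
$$2\beta\big(f(y,(1-t)z)-f(y,z)\big)\le-at(1-t)R^2+2\theta(D^2+t^2R^2)=2\theta D^2-\frac{a^2R^2}{4b}\le0 .$$
By Lemma 2.1, $\langle x-z,z\rangle\ge0$. Since the iteration is exceptional, $e^2<aR^2/6$. Applying (3.1) to Step 1 with $w=z$, we obtain
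$$-2\beta f(y,z)\le e^2-d^2+2\theta(d^2+D^2)\le\tfrac43e^2<\tfrac14aR^2 .$$
On the other hand, $(A3)$ gives $2\beta f(y,z/2)\le-aR^2/4$. Thus $f(y,z/2)\le f(y,z)$, and Lemma 2.1 yields $2\langle x-z,z\rangle\ge aR^2/2$. The iteration would then be regular. This proves (3.8).

Next take $t=4\theta/m\le\frac23$ in (3.7). Since the iteration is exceptional,
$$\frac{e^2}2<\Big(\frac{4\theta}{1-4\theta}-\frac{5a}6\Big)R^2.\tag{3.9}$$
Hence $e^2\le15\theta R^2$ and $D^2\le\frac32e^2\le3R^2$. By $(A4)$,
$$f(z,0)\ge f(y,0)-f(y,z)-\eta(D^2+R^2)\ge-4\eta R^2 .$$

Suppose that $a^2\ge576\theta^3$. As $a<8\theta$, we get $\theta^2\le a/72$, and so
$$\frac{4\theta}{1-4\theta}\le4\theta+\frac{144}5\theta^2\le4\theta+\frac25a.$$
Also, (3.8) gives $e^2/2\ge D^2/3\ge24\theta^2R^2/b$. Inserting both bounds in (3.9), we find
$$\frac{24\theta^2}b<4\theta-\frac25a=\frac{24}5\theta-\frac25b .$$
This is impossible, because $24\theta^2/b+\frac25b\ge2\sqrt{48/5}\,\theta>6\theta$. So (3.5) holds.

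Finally, take $t=\sqrt\theta D/R\in\,]0,1]$ in (3.7). By (3.8), $R<9\kappa D$. Since $B\le\frac{19}9$,
$$(1+a)R^2-\|x\|^2\le(B+2)\sqrt\theta\,DR\le37\kappa\sqrt\theta\,D^2\le60\kappa\sqrt\theta\,e^2 .\qquad□$$

We now define the two thresholds
$$\beta_Q:=\frac1{4\eta}\min\Big\{1,\Big(\frac\gamma{12\eta}\Big)^2\Big\},\qquad\beta_*:=\max\Big\{\beta_Q,\ \frac{10^{-6}}\eta\min\Big\{1,\frac\gamma\eta\Big\}^{4/3}\Big\}.$$

**Theorem 3.1.** *Let the standing assumptions hold. If $\beta_k<\beta_Q$, then*
$$\Big(1+\beta_k\max\Big\{\frac\gamma6,\gamma-6\eta\Big\}\Big)\|x^{k+1}-\overline x\|^2\le\|x^k-\overline x\|^2 .$$

*Proof.* The hypothesis gives $\theta<\frac14$ and $576\theta^3\le a^2$. If $a\ge8\theta$, the iteration is regular by Proposition 3.2(a). If $a<8\theta$, then $\theta<\frac19$, and the iteration is regular by (3.5). When $\gamma-6\eta>\gamma/6$, Proposition 3.2(a) supplies the larger factor. □

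**Remark 3.2.** If $\gamma>12\eta$, then $\beta_Q=1/(4\eta)$. So Theorem 3.1 covers all step sizes of [9] and needs no lower bound on them. Its factor $1+a-6\theta$ exceeds the factor $\frac{1+a}2-4\theta$ in [9, Proposition 3.3].

Beyond $\beta_Q$ we allow exceptional iterations. Each one bounds $f(x^{k+1},\overline x)$ from below, and this limits the size of the steps that follow it.

**Theorem 3.2.** *Let the standing assumptions hold, with arbitrary $\gamma,\eta>0$. Suppose that $0<\beta_k<\beta_*$ for all $k$ and $\sum_k\beta_k=+\infty$. Then every run of Algorithm 1 satisfies*
$$\|x^k-\overline x\|^2\le2\,\|x^0-\overline x\|^2\prod_{i<k}\Big(1+\frac{\gamma\beta_i}8\Big)^{-1}.\tag{3.10}$$
*Consequently, $\{x^k\}_k$ and $\{y^k\}_k$ converge strongly to the unique solution of (EP).*

*Proof.* The last assertion follows from (3.10) and (3.4). If $\beta_*=\beta_Q$, then (3.10) follows from Theorem 3.1. Otherwise $\kappa>1$, and
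$$a_i:=\beta_i\gamma<\theta_i:=\beta_i\eta\le\overline\theta:=10^{-6}\kappa^{-4/3}.$$
Assume that $\overline x=0$, and put $e_i:=\|x^{i+1}-x^i\|$ and $d_i:=\|y^i-x^i\|$. By (3.6), every iteration satisfies
$$(1+a_i/6)\|x^{i+1}\|^2\le\|x^i\|^2+60\kappa\sqrt{\theta_i}\,e_i^2.\tag{3.11}$$
Minimality in Steps 1 and 2 gives
$$f(x^i,y^i)\le-\frac{d_i^2}{2\beta_i},\qquad f(y^i,x^{i+1})\le\frac{d_i^2-e_i^2}{2\beta_i}.$$
Hence, by $(A4)$,
$$f(x^i,x^{i+1})\le-\frac{e_i^2}{2\beta_i}+\eta(3d_i^2+2e_i^2).\tag{3.12}$$

Let iteration $p$ be exceptional. Put $R:=\|x^{p+1}\|$ and $\tau:=1/150$, and let $n>p$ be the largest integer with $\sum_{i=p+1}^n\theta_i\le\tau$. For $p<j\le n$, define
$$l_j:=\sum_{i=p+1}^{j-1}e_i+d_j,\qquad E_j:=\sum_{i=p+1}^{j-1}\frac{e_i^2}{\theta_i}+\frac{d_j^2}{\theta_j},\qquad E:=\max_{p<j\le n}E_j .$$
The Cauchy–Schwarz inequality gives $l_j^2\le\tau E$. Also, $d_i^2$ and $e_i^2$ are at most $\theta_iE$ for $p<i<n$.

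The path $x^{p+1},\dots,x^j,y^j,0$ has length at most $R+2l_j$. Apply Lemma 2.2 to it, and use (3.5), (3.12) and $f(y^j,0)\le0$. After division by $\eta$, this gives
$$-4R^2\le-\frac{E_j}2+5\tau E+4(R+2l_j)^2\le-\frac{E_j}2+37\tau E+8R^2 .$$
Since $37\tau<\frac14$, maximizing over $j$ yields $E\le48R^2$. Together with $e_p^2\le15\theta_pR^2$, we obtain
$$\sum_{i=p}^{n-1}60\kappa\sqrt{\theta_i}\,e_i^2\le60\cdot63\,\kappa\,\overline\theta^{3/2}R^2\le\frac{4\cdot10^{-6}}\kappa R^2 .$$
In particular, (3.11) for $i=p$ gives $R^2\le\frac54\|x^p\|^2$. Moreover, $\prod_{i=p}^{n-1}(1+a_i/6)\le2$. Iterating (3.11), we conclude that
$$\|x^j\|^2\prod_{i=p}^{j-1}\Big(1+\frac{a_i}6\Big)\le\Big(1+\frac{10^{-5}}\kappa\Big)\|x^p\|^2,\qquad p\le j\le n.\tag{3.13}$$

By the maximality of $n$, we have $\sum_{i=p}^{n-1}a_i\ge(\tau-2\overline\theta)/\kappa\ge1/(200\kappa)$. Therefore
$$\prod_{i=p}^{n-1}\frac{1+a_i/6}{1+a_i/8}\ge1+\frac1{27}\sum_{i=p}^{n-1}a_i\ge1+\frac{10^{-5}}\kappa.\tag{3.14}$$

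Let $V_k:=\|x^k\|^2\prod_{i<k}(1+a_i/8)$. A regular iteration does not increase $V_k$. If iteration $p$ is exceptional, then (3.13) and (3.14) give $V_j\le2V_p$ for $p\le j\le n$, and $V_n\le V_p$.

Starting from $k=0$, we can thus split the run into single regular iterations and blocks of this kind. At the end of each piece $V_k\le V_0$, and inside each piece $V_k\le2V_0$. This is (3.10). □

**Corollary 3.1.** *Under the standing assumptions, Algorithm 1 with $\beta_k\equiv\beta_*/2$ converges R-linearly. For $0<\varepsilon\le\frac12$, it achieves $\|x^k-\overline x\|\le\varepsilon\|x^0-\overline x\|$ within $O\big((1+\eta/\gamma)^{7/3}\log(1/\varepsilon)\big)$ iterations.*

*Proof.* For some absolute constant $C$, we have $\gamma\beta_*\ge C^{-1}\min\{1,\gamma/\eta\}^{7/3}$. Apply (3.10). □

## 4 Sharpness Examples and Applications

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $\beta,\gamma,\eta>0$ with $\beta\eta<\frac14$, and take $\beta_k\equiv\beta$. In each case below, there are a compact convex set $K\subset\mathbb R^2$, a bifunction satisfying the standing assumptions with constants $\gamma,\eta$ and $\overline x=0$, and a point $x^0$, with the stated behavior.*

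*(a) If $\beta\eta\ge C_0(\gamma/\eta)^{4/3}$, some run is periodic and stays away from $\overline x$.*

*(b) If $\beta\eta\ge C_0(\gamma/\eta)^2$, the bifunction is pseudomonotone and every run satisfies $\|x^1\|>\|x^0\|$.*

*(c) If $\beta\eta\ge C_0\,\gamma/\eta$, the bifunction is pseudomonotone and every run satisfies $\|x^k\|=1$ for all $k$.*

We construct three families of examples and then obtain the theorem by scaling. Below, $C$ denotes an absolute constant whose value may change.

### 4.1 A Periodic Run

The first lemma assembles a continuous bifunction from local pieces. Fix a compact convex set $K\ni0$, a continuous bifunction $F$, and $\gamma,L>0$. A *local model at $v$* is a continuous function $f_v:U_v\times K\to\mathbb R$, where $U_v$ is a relatively open neighborhood of $v$, such that for all $u\in U_v$:

- $f_v(u,\cdot)$ is strongly quasiconvex with modulus $\gamma$;
- $f_v(u,0)\le0$;
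- $|f_v(u,w)-F(u,w)|\le L\|w-u\|^2$ for all $w\in K$.

**Lemma 4.1.** *Suppose that a local model is given at every $v\in K$, and let $Z\subset K$ be finite. Then some continuous $f:K\times K\to\mathbb R$ has these three properties for all $u\in K$ and satisfies $f(z,\cdot)=f_z(z,\cdot)$ for $z\in Z$.*

*Proof.* Shrink $U_v$ so that it contains no point of $Z\setminus\{v\}$. Choose a continuous $\chi_v:K\to[0,1]$, compactly supported in $U_v$ and equal to $1$ near $v$. Finitely many of the sets $\{\chi_v=1\}$ cover $K$. Their index set $I$ necessarily contains $Z$.

All local models are bounded in absolute value by one constant $M>0$. Put
$$f(u,w):=\max_{v\in I,\ u\in U_v}\big\{f_v(u,w)-3M(1-\chi_v(u))\big\}.$$
Terms with $\chi_v(u)<\frac13$ never attain the maximum, so $f$ is continuous. The three properties hold because all penalties are nonnegative and at least one vanishes. At $z\in Z$, only the term $v=z$ occurs. □

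**Proposition 4.1.** *Let $K$ be the closed disc of radius $2$ about the origin. For every sufficiently small $\delta>0$, there is a bifunction satisfying the standing assumptions with $\overline x=0$, $\gamma=\delta^3/C$ and $\eta=C$, for which Algorithm 1 with $\beta=\delta^4$ has a periodic run in $\{\|w\|\ge\frac12\}$.*

The run travels around the origin. On a short arc it descends about $\delta^{-2}$ steep stairs, moving outwards by a multiple of $\delta^5$ on each. This compensates for an inward drift of order $\delta^3$ on the rest of the circuit.

*Proof.* Let $A\ge1$ be an absolute constant, to be fixed in Step 6, and let $\delta$ be small depending on $A$. Until then, constants that depend on $A$ carry the subscript $A$.

**Step 1: Nearly radial level curves.** For $w=(s,t)$, put $p(w):=s+\delta^3$ and $N(w):=\|w\|+\|w\|^2$. Consider the convex sets
$$W:=\{w\in K:N\le20p\}\subset W':=\{w\in K:N<21p\}.$$
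Choose a smooth $\nu:\mathbb R\to[\delta^3,\delta^2]$, equal to $\delta^2$ on $[-2\delta,2\delta]$ and to $\delta^3$ outside $[-3\delta,3\delta]$, with $|\nu'|\le C\delta$ and $|\nu''|\le C$. Define
$$P_c(w):=t-25\delta^3+\nu(c)\|w\|^2-c\,p(w).$$
On $W'$ we have $-\partial_cP_c=(1+O(\delta))p>0$. Hence $P_c(w)=0$ has a unique root $c=\ell(w)$, and $\ell(w)\le c$ exactly when $P_c(w)\le0$. Note that $\ell(0)=-25$ and $\ell\le N/p$.

On $W'\cap\{\|w\|\ge\frac1{20}\}$ we have $p\ge\frac1{420}$ and $|\ell|\le22$, and the first two derivatives of $\ell$ are $O(1)$. At $c=\ell(w)$,
$$\langle\nabla P_c(w),w\rangle=\nu(c)\|w\|^2+(25+c)\delta^3.$$
Since $\nabla\ell=-\nabla P_c/\partial_cP_c$, on this set we obtain
$$\delta^3/C\le\langle\nabla\ell(w),w\rangle\le C\nu(\ell(w)),\tag{4.1}$$
$$\|\nabla\ell(w)\|,\ \|\nabla P_{\ell(w)}(w)\|=1+O(\delta^2)\quad\text{if }|\ell(w)|\le2\delta,\ \|w\|=1+O(\delta^2).\tag{4.2}$$

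**Step 2: The stairs.** Let $n:=\lfloor\delta^{-2}\rfloor$ and $c_j:=-j\delta^3$. For $0\le j<n$, let $x_j$ be the point near $(1,0)$ with
$$\ell(x_j)=c_j,\qquad\|x_j\|=1+jA\delta^5 .$$
For $c\in[c_{j+1},c_j]$, let $D_j(c)$ be the distance from $x_j$ to the disc $\{P_c\le0\}$. By (4.2), $-D_j'=1+O(\delta^2)$.

Let $x_j'$ be the nearest point for $c=c_{j+1}$, and set $x_n:=x_{n-1}'$. By (4.1), the level curves here make an angle $O(\delta^2)$ with the radial direction. Thus
$$\|x_j'\|=\|x_j\|+O(\delta^5),\qquad\|x_{j+1}-x_j'\|=O_A(\delta^5).\tag{4.3}$$

Put $\Gamma(D):=\int_0^D\max\{\delta,r/\beta\}\,dr$. Then
$$\Gamma(D)\le\frac{D^2}{2\beta}+\frac{\delta^6}2,\quad\text{with equality for }D\ge\delta^5.\tag{4.4}$$
Define a continuous function $\sigma$ by $\sigma(0)=5$, by slope $\frac12$ outside $[c_n,0]$, and by
$$\sigma(c):=\sigma(c_j)-\Gamma(D_j(c)),\qquad c\in[c_{j+1},c_j].$$
Its slope is at least $\delta/2$. Each stair has height $\frac12\delta^2(1+O(\delta^2))$, so $|\sigma(c)-5-c/2|\le1$.

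Summing the bound $\Gamma(D)\le\delta D+D^2/(2\beta)$ over successive stairs gives, for $m\ge0$,
$$\sigma(c_j)-\sigma(c_j-m)\le C\delta m+\frac{m\min\{m,\delta^3\}}{2\beta}+\frac12\big(m-(n-j)\delta^3\big)_+.\tag{4.5}$$
The right side is always at most $0.6\,m/\delta$. If $j<n$, it is also at most $C\delta m+m^2/\beta$.

**Step 3: A strongly quasiconvex function.** Define
$$\omega:=\begin{cases}N/p&\text{on }W,\\20+10^4(N-20p)&\text{on }K\setminus W,\end{cases}\qquad h:=\begin{cases}\max\{\sigma\circ\ell,\omega\}&\text{on }W,\\\omega&\text{on }K\setminus W.\end{cases}$$
Since $\sigma\circ\ell\le17$ on $W'$, the function $h$ is continuous. Also $0=h(0)\le h\le C$. Where $|\|w\|-1|\le0.1$, $s>0$ and $|t|\le0.4$, we have $\omega<3<\sigma\circ\ell$, so $h=\sigma\circ\ell$ there.

We claim that $h$ has modulus $\delta^3/6$. Let $w=(1-\alpha)u+\alpha v$ with $\alpha\in[0,1]$, and put $G:=\frac12\alpha(1-\alpha)\|u-v\|^2\le2$.

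For $r\ge0$, the set $\{\omega\le r\}$ equals $\{Q_r\le0\}$, where
$$Q_r:=N-\min\{r,20\}\,p-10^{-4}(r-20)_+.$$
The function $Q_r$ is strongly convex with modulus $2$, and $-Q_r\le3(r-\omega)$ on this set. Taking $r=\max\{\omega(u),\omega(v)\}$ gives $\omega(w)\le r-\frac23G$.

If $u,v\in W$ and $c:=\max\{\ell(u),\ell(v)\}$, the same argument with $P_c$ gives $c-\ell(w)\ge\frac23\nu(c)G$. For $|c|\le2\delta$, use $\nu(c)=\delta^2$ and the slope bound $\delta/2$. For $|c|>2\delta$, use that $\sigma$ has slope $\frac12$ on at least half of $[\ell(w),c]$. In both cases,
$$\sigma(\ell(w))\le\sigma(c)-\delta^3G/6.$$
If $w\in W$ but $u$ or $v$ is outside $W$, then $\sigma(\ell(w))\le17\le\max\{h(u),h(v)\}-G$. The claim follows.

**Step 4: Descending the stairs.** Fix $j<n$. Put $q(w):=\|w-x_j\|^2/(2\beta)$ and $\pi_j:=\sigma(c_j)-\delta^6/2$. We show that
$$h+q\ge\pi_j\quad\text{on }K.\tag{4.6}$$
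As $h$ is bounded, only points with $\|w-x_j\|\le C\delta^2$ need checking, and (4.2) applies to them. For $\ell(w)\ge c_j$ the bound is clear. For $c_{j+1}\le\ell(w)\le c_j$ it follows from (4.4). If $\ell(w)=c_{j+1}-m$ with $m>0$, then $\|w-x_j\|\ge D_j(c_{j+1})+0.9m$. Hence $q(w)\ge q(x_j')+0.8\,m/\delta$, and (4.5) gives (4.6).

By (4.4), equality holds at $x_j'$. It also holds at the point $y_j$ of $\{\ell\le c_j-\delta^3/2\}$ nearest to $x_j$.

For $j\le n-2$, we now perturb $h$ so that $z:=x_{j+1}$ becomes a minimizer. Put $\sigma_*:=\sigma(c_{j+1})$ and $b:=q(z)-q(x_j')$. Since $z$ and $x_j'$ lie on one circle, of radius larger than $1$, we have
$$0\le b\le\|z-x_j'\|^2/\beta\le C_A\delta^6,\qquad\sigma_*-b+q(z)=\pi_j .$$
Define
$$U(w):=\frac{\langle x_j-z,w-z\rangle}\beta+\delta\|w-z\|^2,\qquad g:=\sigma_*-b+\min\Big\{U,\ 2b+\frac{\delta^2}8U\Big\},$$
$$h_j:=\max\big\{h-\min\{b,(\sigma_*+b-h)_+\},\ g\big\}.$$
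By the rules in Section 2, $h_j$ has modulus $\delta^3/6$. Moreover, $h_j(z)+q(z)=\pi_j$.

Suppose that $h_j(w)+q(w)<\pi_j$. By (4.6), $h(w)<\sigma_*+b$, and hence $q(w)>\pi_j-\sigma_*-b$. If the minimum in $g(w)$ equals $U(w)$, then $g(w)+q(w)\ge\pi_j$, because $q\ge q(z)-U$. Otherwise $U(w)>0$ and $g(w)\ge\sigma_*+b$, with the same conclusion. This is a contradiction, so $z$ minimizes $h_j+q$.

We next prove that, with $r:=\|w-z\|$,
$$|h_j(w)-h(w)|\le C_A(\delta^6+r^2).\tag{4.7}$$
It suffices to bound $g-h$ from above. Since $g\le C$ and $h\ge0$, we may assume that $r\le0.05$. By (4.2) and (4.3),
$$(x_j-z)/\delta^3=\nabla P_{c_{j+1}}(z)+O_A(\delta^2).$$
Writing $m:=c_{j+1}-\ell(w)$, we obtain
$$\delta U(w)=P_{c_{j+1}}(w)+O_A(\delta^2r)=-\zeta m+O_A(\delta^2r)\quad\text{for some }\zeta\in[0.8,1.2].$$
There are three cases.

- If $m\le0$, then $h(w)\ge\sigma_*+\delta|m|/2$. The second term in the minimum gives $g-h\le b+C_A\delta^3r$.
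- If $m>0$ and $\delta U(w)\le-0.6m$, then $g(w)\le\sigma_*-0.6\,m/\delta\le h(w)$ by (4.5).
- Otherwise, both $m$ and $\delta U(w)$ are at most $C_A\delta^2r$. As $j+1<n$, (4.5) gives $g-h\le b+C_A\delta^3r+C\delta m+m^2/\beta$.

Each case yields (4.7).

Finally, on the ball of radius $\delta^3/4$ about $y_j$ we have $h\ge\sigma_*+\delta^2/10$ and $g\le\sigma_*+O_A(\delta^4)$, so $h_j=h$ there. Also,
$$2\langle z-x_j,z\rangle=\|z\|^2-\|x_j\|^2+\|z-x_j\|^2=O_A(\delta^5).$$
Thus $U(0)=O_A(\delta)$ and $h_j(0)\le\sigma_*+O_A(\delta^3)$. Combining these facts with (4.7), we get
$$h_j(0)\le h(u),\quad|h_j(w)-h(w)|\le C_A\|w-u\|^2\qquad\text{if }\|u-y_j\|<\delta^3/8,\ w\in K.\tag{4.8}$$

**Step 5: Local models.** Let $\varrho(v)$ be the distance from $v$ to the segment $[0,2]\times\{0\}$. Fix a Lipschitz function $\lambda:K\to[0,1]$, equal to $1$ where $\varrho\le0.2$ and to $0$ where $\varrho\ge0.3$. Let $J$ be the counterclockwise rotation by a right angle. For $\mu\in[1,2A]\times[\frac12,2]$, define
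$$T(v):=(1-\lambda(v))(\mu_1\delta^3v+\mu_2Jv),\qquad F(v,w):=\lambda(v)(h(w)-h(v))+\langle T(v),w-v\rangle .$$

On $W'\cap\{\varrho\ge\frac1{20}\}$, the function $h$ is the maximum of
$$H_1:=\sigma\circ\ell,\qquad H_2:=N/p,\qquad H_3:=20+10^4(N-20p),$$
because $1/p\le10^4$ there. Since $|\ell|>\delta$ on this set, all three functions have first and second derivatives of size $O(1)$. They also satisfy
$$H_i(u)-\langle\nabla H_i(u),u\rangle\le h(u)-\delta^3/C.\tag{4.9}$$
For $H_1$ this is (4.1). For $H_2$, use $\langle\nabla H_2(u),u\rangle\ge\|u\|^2/p(u)$. For $H_3$, the left side is at most $20-10^4\|u\|^2\le-5$. The assertions about $H_3$ remain true on all of $\{\varrho\ge\frac1{20}\}$.

There is an absolute $r_0\in\,]0,\frac1{20}]$ such that, whenever $\varrho(v)>0.1$, the ball of radius $r_0$ about $v$ in $K$ either lies in $W'$ or misses $W$. On that ball, $h$ is the maximum of some of the $H_i$, and so it is $C$-Lipschitz.

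It follows that $F$ satisfies (2.1) with an absolute constant. Indeed,
$$F(u,w)-F(u,v)-F(v,w)=(\lambda(u)-\lambda(v))(h(w)-h(v))+\langle T(u)-T(v),w-v\rangle .$$
If $\|u-v\|$ or $\|v-w\|$ is at least $r_0$, boundedness suffices. Otherwise, the first product is nonzero only if $\varrho(v)>0.1$, and the Lipschitz bounds apply.

With $\gamma=\delta^3/C$ and $L=C_A$, the following are local models for $F$.

- (M1) At $v$ with $\varrho(v)<0.2$: the function $h(w)-h(u)$.
- (M2) At $y_j$, for $j\le n-2$: the function $h_j(w)-h(u)$, by (4.8).
- (M3) At $v$ with $\varrho(v)>0.1$, for $\|u-v\|<r_0/2$: the function
$$\lambda(u)\Big(\max_i\{H_i(u)+\langle\nabla H_i(u),w-u\rangle\}-h(u)\Big)+\langle T(u),w-u\rangle+\gamma\|w-u\|^2.$$

In (M3), the maximum is over any of the above collections of $H_i$ that represents $h$ on the ball. This model is strongly convex in $w$. It is nonpositive at $w=0$ by (4.9) and $\mu_1\ge1$. Its distance from $F$ is controlled by Taylor's formula inside the ball and by boundedness outside it.

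Near the unit circle, either $\lambda(v)=0$ or $H_1$ alone represents $h$. There we choose (M3) so that, at $u=v$, it equals
$$\langle V(v),w-v\rangle+\gamma\|w-v\|^2,\qquad V:=\tfrac12\lambda\nabla\ell+T.\tag{4.10}$$

**Step 6: Closing the run.** Starting at $x_n$, take proximal steps for $h$ until the polar angle first falls below $-0.15$, and call the last point $x_-$. These steps have length at most $C\delta^2$ and strictly decrease $\ell$. So each step $x\mapsto v$ satisfies
$$x=v+\tfrac\beta2\nabla\ell(v).\tag{4.11}$$

Starting at $x_0$, use (4.11) backwards until the angle first exceeds $0.15$, and call the last point $x_+$. We check that these are also proximal steps for $h$. Here $\ell(v)\ge0$, and only competitors $w$ within $C\delta^2$ of $v$ matter. The function $5+\ell/2+\|\cdot-x\|^2/(2\beta)$ is larger at $w$ than at $v$ by at least
$$\Big(\frac1{2\beta}-C\Big)\|w-v\|^2.$$
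This settles the case $\ell(w)\ge0$. If $\ell(w)=-m<0$, then $m\le C\delta^2$, and (4.2) gives $\|w-v\|\ge(1-C\delta^2)m$. By (4.5), the true objective is larger at $w$ by at least
$$(1-C\delta^2)\frac{m^2}{2\beta}+\frac m2-C\delta m-\frac{m\min\{m,\delta^3\}}{2\beta}\ge\frac m2-C\delta m\ge0 .$$

Each of these two arcs has $O(1/\beta)$ steps, and only $O(\delta/\beta)$ of them have $|\ell|\le3\delta$. By (4.1), a step changes the radius by $O(\beta\nu(\ell)+\beta^2)$. Hence
$$\log\|x_+\|-\log\|x_-\|=-(A+O(1))\delta^3.\tag{4.12}$$

It remains to connect $x_-$ to $x_+$ clockwise, through the angle $2\pi-0.3+o(1)$. The field $V$ is $C$-Lipschitz on the whole annulus $|\|v\|-1|\le0.1$. For the model (4.10), the two steps of the algorithm are
$$y=x-\frac{\beta V(x)}{1+2\beta\gamma},\qquad z=\frac{x+2\beta\gamma y-\beta V(y)}{1+2\beta\gamma}=x-\beta V(x)+O(\beta^2).$$
Apply this map $\lfloor8/\beta\rfloor$ times, starting at $x_-$. The resulting points depend continuously on $\mu$, and their radii are $1+o(1)$.

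The clockwise angle per step, divided by $\beta$, is $\lambda/(2s^2)+(1-\lambda)\mu_2+o(1)$. Where $\lambda>0$, the polar angle lies in $[-0.31,0.31]$ and $1/(2s^2)\in[0.49,0.56]$. So the total angle is less than $5$ when $\mu_2=\frac12$, and more than $2\pi$ when $\mu_2=2$.

By the counting used for (4.12), the total change of the logarithm of the radius is
$$-(\mu_1\tau+O(1))\delta^3,\qquad\tau:=\beta\sum(1-\lambda)\in[1,8],$$
where the sum runs over the iterates. The $O(1)$ terms here and in (4.12) are independent of $A$. Fix $A$ large. Then this change is greater than (4.12) when $\mu_1=1$, and smaller when $\mu_1=2A$.

The Poincaré–Miranda theorem [14] states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if each component has opposite signs on the corresponding pair of opposite sides. It therefore gives a value of $\mu$ for which the arc ends exactly at $x_+$, after the required angle. This arc and its predictors lie in $\{\varrho>0.1\}$.

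Let $Z$ consist of all iterates and predictors just constructed. Use (4.10) at the iterates and predictors of the last arc, except at $x_+$. Use (M2) at $y_0,\dots,y_{n-2}$, and (M1) at the remaining points of $Z$. Lemma 4.1 gives a bifunction $f$ satisfying the standing assumptions with the stated constants.

By Step 4, $x_j\mapsto y_j\mapsto x_{j+1}$ is a valid iteration for $j\le n-2$. On the last stair and on the two short arcs, take the predictor equal to the next iterate.

At $x_-$, relation (4.11) shows that the incoming corrector is also valid for (4.10). If the last predictor of the long arc happens to equal $x_+$, then (4.11) holds for that step, and the backward argument above validates its corrector for (M1). We have therefore obtained a periodic run. □

### 4.2 Two Pseudomonotone Examples

In both examples $\beta=\frac12$, and $\varepsilon>0$ is sufficiently small.

**Example 4.1** (the distance increases). Let $K=[0,2]\times[0,\varepsilon]$ and $x^0=(1,\varepsilon)$. Choose a continuous nondecreasing function $\lambda$ on $[0,1]$, equal to $-1$ on $[0,\frac14]$ and to $2\varepsilon^2$ on $[\frac13,\frac23]$, with $\lambda(1)=6\varepsilon^2$. Define
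$$\ell(w):=\frac{w_2}\varepsilon+\varepsilon(\|w\|^2-1),\qquad U(w):=\|w-(2,0)\|^2-1,$$
$$g(v,w):=\lambda(v_2/\varepsilon)-4\varepsilon|1-v_1|+\min\{U(w),\varepsilon U(w)\},$$
$$\sigma(r):=\min\{4r,\ r+\tfrac14+2\varepsilon^2\},\qquad f(v,w):=\varepsilon^2\big[\sigma(\max\{\ell(w),g(v,w)\})-\sigma(\ell(v))\big].$$

We have $g(v,w)\le\lambda(v_2/\varepsilon)+4\varepsilon<\ell(v)$, so $f(v,w)$ has the sign of $\ell(w)-\ell(v)$. Thus $f$ is pseudomonotone and satisfies $(A0)$, $(A1)$ and $(A2')$ with $\overline x=0$. Assumption $(A3)$ holds with $\gamma=2\varepsilon^3$.

If $g(v,w)>\ell(w)$, then $v_2>\varepsilon/4$ and $w_2=O(\varepsilon^2)$, so $\|v-w\|\ge\varepsilon/5$. In that case,
$$g(v,w)-\ell(w)\le6\varepsilon^2+4\varepsilon|v_1-w_1|\le C\|v-w\|^2.$$
Hence $f$ differs from $\varepsilon^2[\sigma(\ell(w))-\sigma(\ell(v))]$ by at most $C\varepsilon^2\|v-w\|^2$, and $(A4)$ holds with $\eta=C\varepsilon^2$.

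Write $w=(1+\varepsilon^2\xi,\varepsilon\tau)$. Up to an additive constant, the proximal objective of $f(v,\cdot)$ at $x^0$ is $\varepsilon^2\min\{\Phi_1,\Phi_2\}$, with one term for each branch of $\sigma$. Since $\ell(w)=\tau+O(\varepsilon^3(1+|\xi|))$,
$$\Phi_1\ge1+2g_++\varepsilon^2\xi^2-C\varepsilon^3(1+|\xi|),$$
$$\Phi_2\ge1+2\varepsilon^2+(\tau-\tfrac12)^2+\varepsilon^2\xi^2-C\varepsilon^3(1+|\xi|).$$
At $(\xi,\tau)=(0,\frac12)$ we have $\Phi_2=1+2\varepsilon^2+O(\varepsilon^3)$, so every minimizer has $|\xi|\le2$. Note also that $\min\{U,\varepsilon U\}\ge-2\varepsilon^2\xi_+$.

For $v=x^0$ and $|\xi|\le2$, we have $g\ge2\varepsilon^2$, which excludes the first branch. So $y^0$ has $\tau=\frac12+o(1)$ and $\xi=o(1)$.

For $v=y^0$, the point $(\xi,\tau)=(1,0)$ gives $\Phi_1=1+\varepsilon^2+o(\varepsilon^2)$, which excludes the second branch. So $x^1$ satisfies $2(2-2\xi_+)\le1+o(1)$, that is, $\xi\ge\frac34-o(1)$. Consequently,
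$$\|x^1\|^2\ge1+\big(\tfrac32-o(1)\big)\varepsilon^2>\|x^0\|^2 .$$

**Example 4.2** (no convergence). Let $K$ be the closed unit disc, and let $J$ be as above. Define
$$F(v,w):=-\frac{\langle Jv,w\rangle}\varepsilon+\|w\|^2-\|v\|^2,\qquad G:=(1-2\varepsilon)F-\varepsilon-3\langle v,w-v\rangle,$$
$$H:=\max\Big\{F,\min\Big\{G,\frac{G-7}{15}\Big\}\Big\},\qquad\psi(r):=(3+8\varepsilon)r+2\operatorname{dist}(r,\mathbb Z),\qquad f:=\varepsilon^2\psi(H).$$
The function $\psi$ is subadditive, has slopes in $[1,6]$, and vanishes at $0$.

Since $G-7\le(1-2\varepsilon)F-1$, we have $H=F$ when $F\ge-\frac1{15}$, and $H<0$ when $F<0$. Thus $f$ has the sign of the antisymmetric function $F$. It is therefore pseudomonotone and satisfies $(A0)$, $(A1)$ and $(A2')$ with $\overline x=0$. Assumption $(A3)$ holds with $\gamma=\varepsilon^2/15$.

If $H>F$, then $\|w-v\|\ge\varepsilon/C$, and so
$$H-F\le G-F\le C\|w-v\|\le C\|w-v\|^2/\varepsilon.$$
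The function $F$ satisfies (2.1) with constant $1/(2\varepsilon)$, so $H$ does with constant $C/\varepsilon$. The properties of $\psi$ then give $(A4)$ with $\eta=C\varepsilon$.

We show that an iteration from $x=(1,0)$ ends on the unit circle. Let $v=(1+O(\varepsilon^2),\varepsilon p)$ with $0\le p\le2$, and write $w=(1+\varepsilon\xi,\varepsilon\tau)$. As $H\ge F\ge-C(1+|\xi|+|\tau|)$, proximal minimizers have bounded $\xi$ and $\tau$. For such points, the objective divided by $\varepsilon^2$ equals
$$\varphi_p(\tau)+\xi^2+O(\varepsilon|\xi|+\varepsilon^2).$$
Here $\varphi_p(\tau)$ denotes $\psi(H)+\tau^2$ with $F$ replaced by $p-\tau$ and $G$ by $(1-2\varepsilon)(p-\tau)-\varepsilon$.

Points of the unit circle near $x$ with bounded $\tau$ have $\xi=O(\varepsilon)$. Comparing with them shows that every minimizer has $\xi=O(\varepsilon)$ and minimizes $\varphi_p$ up to $O(\varepsilon^2)$.

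For $p=0$ or $p=1+O(\varepsilon)$, we have
$$\varphi_p(\tau)=3p-2+(\tau-1)(\tau-2)+2\operatorname{dist}(\tau,\mathbb Z)+O(\varepsilon).$$
So only neighborhoods of $\tau=1$ and $\tau=2$ matter. In each, $\varphi_p$ is smallest where the argument of $\psi$ is an integer, and its slopes on both sides are bounded away from zero. Up to $O(\varepsilon^2)$, these local minima are:

| $p$ | first $\tau$ | value | second $\tau$ | value |
|---|---|---|---|---|
| $0$ | $1+\varepsilon$ | $-2-6\varepsilon$ | $2+3\varepsilon$ | $-2-4\varepsilon$ |
| $1+\varepsilon$ | $1+\varepsilon$ | $1+2\varepsilon$ | $2+2\varepsilon$ | $1$ |

Hence the predictor $y$ has $\tau=1+\varepsilon+O(\varepsilon^2)$, and the corrector $z$ has $\tau=2+2\varepsilon+O(\varepsilon^2)$. At $(y,z)$ we have $G-F=\varepsilon+O(\varepsilon^2)$ and $G<-\frac12$. So $H(y,\cdot)=G(y,\cdot)$ near $z$.

Suppose that $\|z\|<1$. Then $z$ is locally nearest to $x$ in $\{G(y,\cdot)\le G(y,z)\}$. Therefore, for some $\alpha>0$,
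$$z-x=\alpha\big[(1-2\varepsilon)(Jy/\varepsilon-2z)+3y\big].$$
Since $\langle Jy,z+x\rangle=O(\varepsilon^3)$, taking the inner product with $z+x$ gives $\|z\|^2-1=\alpha(2+O(\varepsilon))>0$, a contradiction. Thus $\|z\|=1$. By rotation invariance, all iterates remain on the unit circle.

*Proof of Theorem 4.1.* Suppose that an example has constants $\gamma_0,\eta_0$ and step size $\beta_0$. Multiplying its bifunction by $\beta_0/\beta$ gives the same runs with step size $\beta$. The new bifunction satisfies $(A3)$ and $(A4)$ with $\gamma,\eta$ whenever $\beta\gamma\le\beta_0\gamma_0$ and $\beta\eta\ge\beta_0\eta_0$.

Proposition 4.1, Example 4.1 and Example 4.2 provide, for all small $\vartheta>0$, examples with
$$\beta_0\eta_0\le C\vartheta,\qquad\beta_0\gamma_0\ge\vartheta^{1+1/q}/C,$$
where $(q,\vartheta)=(\frac43,\delta^4)$, $(2,\varepsilon^2)$ and $(1,\varepsilon)$, respectively. Take $\vartheta$ to be a sufficiently small absolute multiple of $\beta\eta$, so that $\beta\eta\ge\beta_0\eta_0$. If $\beta\eta\ge C_0(\gamma/\eta)^q$, then
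$$\beta\gamma\le C_0^{-1/q}(\beta\eta)^{1+1/q},$$
which is at most $\beta_0\gamma_0$ when $C_0$ is large. □

### 4.3 Fractional Programming

We return to the inverse mixed variational inequalities of [9, Example 4.1]. Let $K\subseteq\{x\in\mathbb R^n:m\le c^Tx+\alpha\le M\}$ be nonempty, closed and convex, with $0<m<M$, and set
$$F(x):=\frac{Ax+b}{c^Tx+\alpha},\qquad G(x):=\frac{x^TA_1x+b_1^Tx+\alpha_1}{c^Tx+\alpha},$$
$$f(x,y):=\langle x,F(y)-F(x)\rangle+G(y)-G(x).$$
In [9], the smallest eigenvalue of $A_1$ must be large enough to ensure $(A5)$. Positive definiteness now suffices.

**Corollary 4.1.** *Let $A_1$ be symmetric positive definite, and let $F$ be monotone and $L$-Lipschitz on $K$, with $L>0$. Then Theorems 3.1 and 3.2 apply with $\gamma=\lambda_{\min}(A_1)/M$ and $\eta=L/2$.*

*Proof.* Assumptions $(A0)$ and $(A1)$ are clear. By [9, Proposition 4.1], dividing a strongly convex function of modulus $\gamma'$ by a positive affine function bounded by $M$ gives a strongly quasiconvex function of modulus $\gamma'/M$. This yields $(A3)$. Assumption $(A4)$ follows from
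$$f(x,z)-f(x,y)-f(y,z)=\langle x-y,F(z)-F(y)\rangle.$$
Monotonicity of $F$ gives $f(x,y)+f(y,x)\le0$, so $f$ is pseudomonotone. A pseudomonotone bifunction satisfying $(A0)$, $(A1)$ and $(A3)$ has an equilibrium point [3, Theorem 3.9], which is then a Minty solution. Thus $(A2')$ holds. □

## 5 Conclusions

Under the standing assumptions, the two-step algorithm of [9] has two step-size thresholds as $\gamma/\eta\to0$. Decrease of the distance to the solution is guaranteed up to the order $\gamma^2/\eta^3$, and convergence of every run up to the order $\gamma^{4/3}/\eta^{7/3}$. Planar examples show that both orders are sharp.

We have not determined the best constants. For pseudomonotone bifunctions, the largest safe order for convergence lies between $\gamma^{4/3}/\eta^{7/3}$ and $\gamma/\eta^2$, and we leave its exact value open.
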